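# Learning the Cost of Reliable Inference at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rontogiannis, Artola Velasco and Gomez Rodriguez recently proposed a platform that procures language model inference from providers who learn their own costs by serving queries. After $T$ queries, its payments deviate from the competitive price by $\tilde O(T^{-1/3})$ on average. We improve this rate to the optimal $\tilde O(T^{-1/2})$. Truthful bidding remains a robust equilibrium, and the fraction of misrouted queries still vanishes. More generally, with $T^\alpha$ misrouted queries, our platform attains the rate $T^{-\alpha/2}$, with a leading constant that we compute and prove optimal for Bernoulli costs. We also show that, on any platform, a rate faster than $T^{-1/3}$ gives some provider a polynomially growing gain from misreporting, and our platform attains the smallest possible exponent for this gain. If only the user's total bill has to be accurate, this obstacle disappears. A second platform, in which the winner funds exploration, brings the average payment arbitrarily close to the rate $T^{-1/2}$ while the gain from misreporting stays polylogarithmic.

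## 1 Introduction

Users with a recurring task can buy inference from many large language model providers. At the outset, nobody knows which providers are good enough for the task or how much it costs them to serve it. Rontogiannis, Artola Velasco and Gomez Rodriguez [1] designed a sequential reverse second-price auction that learns both. Their main result (Theorem 4 in [1]) is that payments approach the competitive price, namely the second-lowest mean cost among qualified providers, at the rate $\tilde O(T^{-1/3})$.

This rate is limited by the way exploration is paid for. Suppose two qualified providers have mean costs of 2 and 3 cents per query, and no query costs more than 10 cents. The competitive price is 3 cents, and the only way to learn it is to let the second provider serve queries. The platform of [1] pays 10 cents for each such query, so it can afford only about $T^{2/3}$ of them. Yet the second provider is willing to work for about 3 cents, which is the very price being sought.

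In this work, we explore only the provider who challenges the winner, and we pay it its own last bid. We call the result the *trial platform*. For every exploration schedule $T^\alpha$, it matches or improves the order of the allocation, payment and deviation bounds of [1]. With a nearly linear schedule, it reaches the rate $\tilde O(T^{-1/2})$. We prove matching lower bounds for all platforms and all bidding profiles. We also design a *rebate platform*, which moves the cost of exploration from the user to the winning provider, a direction proposed in [1].

The table compares the three platforms when $\tilde O(T^\alpha)$ queries are misrouted. It omits logarithmic factors and takes the failure probability to be $1/T$.

| Platform | Average absolute payment error | Error of the average payment | Total gain from misreporting |
|---|---|---|---|
| Rontogiannis et al. [1] | $T^{-\alpha/2}+T^{\alpha-1}$ | $T^{-\alpha/2}+T^{\alpha-1}$ | $T^\alpha+T^{1-\alpha/2}$ |
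| Trial platform | $T^{-\alpha/2}$ | $T^{-\alpha/2}$ | $T^\alpha+T^{1-\alpha/2}$ |
| Rebate platform | $T^{-\alpha/2}+T^{\alpha-1}$ | $T^{-\alpha/2}$ | $1$ |

**Further related work.** We take the model, the confidence radius, the optimistic auction and the robust equilibrium argument from [1]. Auctions among agents who learn their values were studied earlier by Nazerzadeh et al. [2] and Kandasamy et al. [3]. The latter prove an $\Omega(T^{2/3})$ lower bound on the maximum of the welfare, agent and seller regrets. Our results are consistent with that bound, because we treat allocation and payments separately.

Square-root guarantees are known in two related settings. Feng et al. [4] obtain them for one-sided revenue regret in pay-per-click auctions, where prices need not converge to the benchmark. Basu and Sankararaman [5] obtain them for prices in double auctions, where the agents who set the price also trade, and hence learn, in almost every round. In our setting, the price is set by a provider who loses.

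Several of our tools are borrowed. Sampling a leader and a challenger follows the LUCB algorithm [6]. The first part of Theorem 7 is a change-of-measure argument in the style of Mannor and Tsitsiklis [7], and parallels the regret–estimation trade-off of Simchi-Levi and Wang [8]. Its second part uses the classical information-rent argument [9]. Computing prices from bid-independent exploration, as the rebate platform does, is standard in truthful bandit mechanisms [3, 10, 11, 12]. Among these works, Chen et al. [12] study how incentives trade off against welfare when providers know their costs.

## 2 A Procurement Platform with Trials

We use the model of [1], with money scaled so that the cost bound $c_{\max}$ equals $1$. There are $N$ providers and $T\ge N$ queries. At step $t$, the providers simultaneously submit bids $b_{i,t}\in[0,1]$. The platform then selects a provider $I_t$ and pays it $\pi_t$.

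The $m$-th query served by provider $i$ reveals the $m$-th term of an i.i.d. sequence of cost–score pairs in $[0,1]^2$. These pairs have an unknown law $\theta_i$ with means $(\bar c_i,q_i)$, and the sequences are independent across providers. The platform observes only bids and scores. A strategy $\sigma_i$ maps provider $i$'s past observations to a bid. We allow these observations to include its own costs and everything the platform has seen or done.

Let $m_{i,t}$ be the number of queries served by $i$ before step $t$, and let $\hat c_{i,t}$ and $\hat q_{i,t}$ be their average cost and score. The *truthful* strategy $\sigma_i^*$ bids $\hat c_{i,t}$.

The qualified providers are $\mathcal Q=\{i:q_i\ge q_{\min}\}$. As in [1], we assume that $|\mathcal Q|\ge2$ and that the cheapest qualified provider $i^*$ is unique. The competitive price is $\bar c_{(2)}=\min_{i\in\mathcal Q\setminus\{i^*\}}\bar c_i$. We define the gaps
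$$\varepsilon_i=q_{\min}-q_i,\qquad \Delta_i=\bar c_i-\bar c_{i^*},\qquad \Gamma_i=\bar c_i-\bar c_{(2)},\qquad \Delta=\bar c_{(2)}-\bar c_{i^*},$$
and we evaluate a platform through
$$\mathrm{Mis}_T=\sum_{t=1}^T\mathbb 1\{I_t\ne i^*\},\qquad \mathrm{Err}_T=\frac1T\sum_{t=1}^T|\pi_t-\bar c_{(2)}|,\qquad \bar\pi_T=\frac1T\sum_{t=1}^T\pi_t .$$

Given $\delta\in(0,1)$, let
$$\Lambda_m=\ln\frac{2\pi^2Nm^2}{3\delta},\qquad \beta(m)=\sqrt{\frac{\Lambda_m}{2m}},\qquad M(x)=\left\lceil\frac4{x^2}\ln\frac{57N}{\delta x^4}\right\rceil,\qquad M(0)=\infty .$$
Write $\beta_{i,t}=\beta(m_{i,t})$. The *index* of provider $i$ is $\ell_{i,t}=b_{i,t}-\beta_{i,t}$, and the *eligible* providers are $\hat{\mathcal Q}_t=\{i:\hat q_{i,t}+\beta_{i,t}\ge q_{\min}\}$.

Let $\mathcal E$ be the event that, for all $i$ and $m$, the averages of the first $m$ costs and of the first $m$ scores of provider $i$ lie within $\beta(m)$ of their means. This event does not depend on the strategies, and $\Pr(\mathcal E)\ge1-\delta/2$ by Lemma 10.

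The platform takes a positive, nondecreasing and unbounded exploration schedule $g$. Ties are broken in a fixed order.

**Algorithm 1 (trial platform).** In the first $N$ steps, each provider serves one query and is paid $1$. At each step $t>N$, the first applicable rule is used.

1. *Default.* If $|\hat{\mathcal Q}_t|<2$, the eligible provider serves the query, or a uniformly random provider if none is eligible. It is paid $1$.
2. *Trial.* If step $t-1$ called a trial of provider $j$, then $j$ is offered the price $b_{j,t-1}$. If $b_{j,t}\le b_{j,t-1}$, it serves the query at that price. Otherwise, a uniformly random other eligible provider serves it and is paid $1$.
3. *Auction.* Set $h_t=0$ if $t>N+1$ and some $i\in\hat{\mathcal Q}_t$ satisfies
$$b_{i,t-1}+\beta_{i,t-1}<\ell_{j,t-1}\quad\text{for all }j\in\hat{\mathcal Q}_t\setminus\{i\}.\tag{1}$$
Otherwise, set $h_t=1$. Select $I_t=\arg\min_{i\in\hat{\mathcal Q}_t}(b_{i,t}-h_t\beta_{i,t})$ and pay it $\min\{P_{I_t,t},1\}$, where
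$$P_{i,t}=h_t\beta_{i,t}+\min_{j\in\hat{\mathcal Q}_t\setminus\{i\}}(b_{j,t}-h_t\beta_{j,t}).$$
The *challenger* is $J_t=\arg\min_{j\in\hat{\mathcal Q}_t\setminus\{I_t\}}\ell_{j,t}$. If $m_{J_t,t}<g(t)$, call a trial of $J_t$.

When $h_t=1$, the auction is that of [1]. When one provider is confidently the cheapest, it becomes a plain second-price auction. The trials give the faster rate, and the switch to $h_t=0$ gives the optimal constant.

## 3 Pricing Exploration Through Past Bids

The price of a trial comes from the challenger's previous bid, so its current bid only decides whether it accepts. This preserves the threshold structure of a second-price auction. All proofs are in Appendix A.

**Proposition 1.** *Fix a step $t>N$, the history, the platform's random draws and the bids of all providers other than $i$. Then one of the following holds:*

*a) whether $i$ serves does not depend on its bid, and it is paid $1$ if it serves;*

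*b) there is a threshold $P$ such that $i$ serves if $b_{i,t}<P$, does not serve if $b_{i,t}>P$, and is paid $\min\{P,1\}$ if it serves.*

Following [1], the estimated utility of provider $i$ after the full history $H_t$ is
$$U_{i\mid H_t}(\sigma_i,\boldsymbol\sigma_{-i};\boldsymbol\theta_{-i},T)=\mathbb E\Big[\sum_{s=t}^T(\pi_s-\hat c_{i,s})\mathbb 1\{I_s=i\}\,\Big|\,H_t\Big].$$
The robust incentive guarantee of [1, Theorem 2] carries over in full.

**Theorem 2.** *For every provider $i$, all strategies $\boldsymbol\sigma_{-i}$ and every history $H_t$ with $t>N$:*

*i) $\sigma_i^*$ has nonnegative estimated utility for all $T\ge t$ and $\boldsymbol\theta_{-i}$;*

*ii) $\sigma_i^*$ maximizes $\inf_{T\ge t,\boldsymbol\theta_{-i}}U_{i\mid H_t}(\,\cdot\,,\boldsymbol\sigma_{-i};\boldsymbol\theta_{-i},T)$;*

*iii) if $i$ faces a threshold $P$ at step $t$, any strategy whose bid $b$ satisfies $(b-P)(\hat c_{i,t}-P)<0$ has a strictly smaller infimum.*

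## 4 Finding the Competitive Price at the Optimal Rate

We start with the allocation. Write $M_{\mathrm u}=\sum_{i\notin\mathcal Q}M(\varepsilon_i)$.

**Theorem 3.** *Under $\boldsymbol\sigma^*$, on $\mathcal E$ and for all $T\ge N$,*
$$\mathrm{Mis}_T\le B_T:=N-1+M_{\mathrm u}+\sum_{i\in\mathcal Q\setminus\{i^*\}}\max\big\{M(\Delta_i),\,\min\{g(T),M(\Gamma_i)\}\big\}.$$

Theorem 3 of [1] has $g(T)$ in place of the inner minimum. Here, only the providers whose mean cost equals $\bar c_{(2)}$ are explored indefinitely.

We now state our main result. Let $\bar M=\max\{1,\max_{i\notin\mathcal Q}M(\varepsilon_i)\}$, and let $T_0$ be the least integer $T_0\ge N$ such that $g(t)>\bar M$ for all $t>T_0$.

**Theorem 4.** *Under $\boldsymbol\sigma^*$, on $\mathcal E$ and for all $T>T_0$,*
$$T\cdot\mathrm{Err}_T\le R_T:=T_0+1+2M_{\mathrm u}+4\sqrt{2NT\Lambda_T}+2\sum_{t=T_0+1}^T\beta(g(t)).$$
*In particular:*

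*i) if $g(t)=k(t/N)^\alpha$ with $k>0$ and $\alpha\in(0,1]$, then*
$$\mathrm{Err}_T\le\frac{T_0+1+2M_{\mathrm u}}T+4\sqrt{\frac{2N\Lambda_T}T}+\frac4{2-\alpha}\,\beta(g(T));$$

*ii) if $g(t)=t/(N\ln(e+t))$, then $\mathrm{Err}_T=O(T^{-1/2}\ln T)$ and $\mathrm{Mis}_T/T=O(1/\ln T)$ for a fixed instance and fixed $\delta$.*

For the schedule in i) with $\alpha<1$, the bound of [1] is
$$\frac{T_0}T+k\Big(\frac NT\Big)^{1-\alpha}(1-\bar c_{(2)})+\frac6{2-\alpha}\,\beta(g(T)),$$
with the same $T_0$ up to rounding. Its middle term grows with $\alpha$ and limits the rate to $T^{-1/3}$. Theorem 4 replaces it with a term of order $\tilde O(T^{-1/2})$ for every $\alpha$. The new bound does not depend on the cost gaps.

Like [1], we also consider providers who know the horizon and maximize their true profit. A provider is selected before its cost is drawn, so its expected profit is $W_i(\boldsymbol\sigma)=\mathbb E\sum_{t\le T}(\pi_t-\bar c_i)\mathbb 1\{I_t=i\}$. For a given instance and horizon, define
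$$\mathrm{Gain}_T(\boldsymbol\sigma)=\max_i\,\sup_{\sigma_i'}\,\big(W_i(\sigma_i',\boldsymbol\sigma_{-i})-W_i(\boldsymbol\sigma)\big).$$

**Proposition 5.** *For all $T>T_0$, $\mathrm{Gain}_T(\boldsymbol\sigma^*)\le B_T+g(T)+2R_T+\delta T$.*

With $\delta=1/T$, this bound is $\tilde O(T^\alpha+T^{1-\alpha/2})$ under schedule i), which is the order obtained in [1]. Under schedule ii), it is $o(T)$.

The next theorem removes the logarithmic factor and identifies the best constant. Let $\kappa_\alpha=\frac2{2-\alpha}\sqrt{2/\pi}$.

**Theorem 6.** *Let $g(t)=k(t/N)^\alpha$ with $\alpha\in(0,1)$. Suppose that exactly one qualified provider $j^*$ has mean cost $\bar c_{(2)}$, and let $\nu$ be the standard deviation of its cost.*

*i) Under $\boldsymbol\sigma^*$, Algorithm 1 satisfies $\mathrm{Mis}_T=g(T)+O(1)$ on $\mathcal E$, and*
$$\lim_{T\to\infty}\sqrt{g(T)}\;\mathbb E[\mathrm{Err}_T\mid\mathcal E]=\kappa_\alpha\,\nu .$$

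*ii) Let the costs of $j^*$ be Bernoulli$(c)$ and independent of its scores, where $c$ ranges over an open interval on which $\bar c_{(2)}=c$. Fix the rest of the instance. Take any platform and any profile that depend on neither $c$ nor $T$. Let $F_c$ be events, jointly measurable in $c$ and the outcome, on which $\limsup_T\mathrm{Mis}_T/g(T)\le1$. Then, for almost every $c$ with $\Pr(F_c)>0$,*
$$\limsup_{T\to\infty}\sqrt{g(T)}\;\mathbb E[\mathrm{Err}_T\mid F_c]\ge\kappa_\alpha\sqrt{c(1-c)}=\kappa_\alpha\,\nu .$$

The restriction to almost every $c$ is the usual one in efficiency bounds. It rules out platforms tailored to one particular price.

## 5 Limits to Learning the Competitive Price

Let $\mathcal H$ be the class of instances in which all scores equal $1$, provider $1$ has cost $0$, and the other providers have Bernoulli costs with means in $[1/4,1]$. In these instances the optimal provider is known, and only the price has to be learned.

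**Theorem 7.** *Fix $T$, $\eta>0$, any platform and any profile $\boldsymbol\sigma$.*

*i) Let $\delta<1/4$ and let $B$ be a positive integer. Suppose that, on every instance in $\mathcal H$, with probability at least $1-\delta$, both $\mathrm{Mis}_T\le B$ and $|\bar\pi_T-\bar c_{(2)}|\le\eta$. Then*
$$\eta\ge\min\left\{\frac1{12},\ \sqrt{\frac{(N-1)\ln(1/(4\delta))}{24B}}\right\}.$$

*ii) Suppose that $\mathbb E[\mathrm{Err}_T]\le\eta\le1/64$ on every instance in $\mathcal H$. Then, on some instance in $\mathcal H$,*
$$\mathrm{Gain}_T(\boldsymbol\sigma)\ge\frac1{4000\,\eta^2}-2\eta T .$$

Since $|\bar\pi_T-\bar c_{(2)}|\le\mathrm{Err}_T$, claim i) with $B=T$ shows that no platform beats the rate $\sqrt{N/T}$.

In fact, claim i) is tight up to a universal constant whenever $\delta\le1/T$ and $2NM(1/4)\le B\le T$. With $g(t)=Bt/(2NT)$, Theorems 3 and 4 give $\mathrm{Mis}_T\le B$ and $\mathrm{Err}_T=O(\sqrt{N\ln(1/\delta)/B})$ on $\mathcal H$. Here we use $T_0\le2NT/B$ and $\Lambda_T=O(\ln(1/\delta))$.

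Claim ii) shows that the exponent in Proposition 5 is optimal for $\alpha>2/3$. It also bears on the question in [1] about exact equilibria. If $\boldsymbol\sigma$ is an exact Nash equilibrium on every instance in $\mathcal H$, its worst-case expected error is at least $\min\{1/64,\,T^{-1/3}/20\}$.

## 6 Shifting the Cost of Exploration to the Winner

Theorem 7 ii) applies when individual payments must be accurate. A user may instead care only about the total bill. In that case, the platform can pay $1$ for exploration and deduct the excess from the winner's price. The difficulty is that the winner may try to avoid the deduction by reporting a cost close to that of the runner-up. We make this unprofitable by splitting the queries whenever the two lowest reported costs are close.

**Algorithm 2 (rebate platform).** Fix $\alpha\in(0,1)$, and let $\mathcal A_0=[N]$, $L_0=0$ and $L_s=\lceil s^{1/\alpha-1}\rceil$ for $s\ge1$. Block $s=0,1,\dots$ consists of a sweep followed by $L_s$ offer steps.

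1. *Screening* (for $s\ge1$). Let $\mathcal A_s$ contain the providers in $\mathcal A_{s-1}$ whose average score in sweeps $0,\dots,s-1$ is at least $q_{\min}-\beta(s)$. If fewer than two remain, set $\mathcal A_s=\mathcal A_{s-1}$.
2. *Sweep.* Each $i\in\mathcal A_s$ serves one query and is paid $1$. If it does so at step $t$, its *report* is $(m_{i,t}+1)b_{i,t+1}-m_{i,t}b_{i,t}$, clipped to $[0,1]$. Under $\sigma_i^*$, the report equals the cost of that query.
3. *Offers.* Let $a_i$ be the average report of $i$ in sweeps $0,\dots,s-1$. Let $u$ and $v$ have the lowest and second-lowest values of $a_i$ in $\mathcal A_s$, and set
$$p_s=a_v-\frac{|\mathcal A_s|(1-a_v)}{L_s}.$$
   - If $p_s\ge a_u+3\beta(s)$, the block is *separated*. Each query is offered to $u$ at price $p_s$.
   - Otherwise, each query is offered to $u$ or $v$, chosen by a fresh fair coin, at price $\min\{1,a_v+3\beta(s)\}$.

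   The recipient serves the query if its current bid is at most the price. If not, the other member of $\{u,v\}$ serves it and is paid $1$.

**Theorem 8.** *Algorithm 2 satisfies Proposition 1 and claims i) and ii) of Theorem 2. Moreover, there is $T_1=O(\ln^{1/\alpha}(e/\delta))$ such that, for all $T\ge N$,*
$$\mathrm{Gain}_T(\boldsymbol\sigma^*)\le T_1+\delta T.$$
*Under $\boldsymbol\sigma^*$, with probability at least $1-\delta$, for all $T\ge N$,*
$$\mathrm{Mis}_T\le T_1+O(T^\alpha),\qquad |\bar\pi_T-\bar c_{(2)}|\le\frac{T_1}T+O\big(T^{-\alpha/2}\sqrt{\Lambda_T}\big),$$
$$\mathrm{Err}_T\le\frac{T_1}T+O\big(T^{-\alpha/2}\sqrt{\Lambda_T}+T^{\alpha-1}\big).$$
*The constants depend only on $N$, $\alpha$ and lower bounds on $\Delta$ and $\min_{i\notin\mathcal Q}\varepsilon_i$.*

With $\delta=1/T$, the gain is polylogarithmic, whereas the best bound in [1] is $\tilde O(T^{2/3})$. At the same time, taking $\alpha$ close to $1$ brings the rate of the average payment arbitrarily close to $T^{-1/2}$.

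The two platforms together determine all attainable exponents. Fix $N$. Call $(\mu,r,\gamma)$ *attainable* if there are platforms and profiles, indexed by $T$, such that:

- $\mathrm{Mis}_T=\tilde O(T^\mu)$ and $\mathrm{Err}_T=\tilde O(T^{-r})$ with probability at least $1-1/T$;
- $\mathrm{Gain}_T=\tilde O(T^\gamma)$.

We require these bounds to be uniform over any class of instances on which $\Delta$ and $\min_{i\notin\mathcal Q}\varepsilon_i$ are bounded away from zero.

**Corollary 9.** *For $\mu,\gamma\in[0,1]$ and $r>0$, the triple $(\mu,r,\gamma)$ is attainable if and only if*
$$\mu\ge2r\qquad\text{and}\qquad\big(r\le1/3\ \text{ or }\ \gamma\ge2r\big).$$

Thus, as the payment rate passes $T^{-1/3}$, the least possible gain from misreporting jumps from polylogarithmic to more than $T^{2/3}$.

## 7 Discussion and Limitations

**Methodology.** A payment rate faster than $T^{-1/3}$ requires more than $T^{2/3}$ misrouted queries, and hence a higher total generation cost. On the trial platform, a forward-looking runner-up can also profit by inflating its bids, which would raise the price. Its gain per query vanishes, and Theorem 7 shows that no equally accurate platform avoids such a gain. The rebate platform is the better choice when this is a concern, although its burn-in time depends on $\Delta$. We do not construct an exact Nash equilibrium for a known horizon.

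**Evaluation.** Our results are theoretical. We have not repeated the experiments of [1].

**Practical considerations.** All incentive guarantees concern unilateral deviations. Paying $1$ after a refusal simplifies the analysis, but colluding providers could exploit it.

## 8 Conclusions

The competitive price of reliable inference can be learned at the optimal rate $\tilde O(T^{-1/2})$ while truthful bidding remains a robust equilibrium. The earlier rate $T^{-1/3}$ is the fastest at which individual payments can converge without a polynomial gain from misreporting. The user's total bill is not subject to this limit once the winner pays for exploration.

## Appendix A. Proofs

The proofs use Lemmas 10–13 from Appendix B. We write $S_T=\sqrt{2NT\Lambda_T}$. When analyzing Algorithm 1, we let it run for one extra step, so that a trial called at step $T$ takes place.

### A.1 Proofs of Proposition 1 and Theorem 2

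An eligible provider $i$ in an auction is in case b) with $P=P_{i,t}$, as one sees by rearranging the selection rule. A provider on trial is in case b) with $P=b_{i,t-1}$. Every other provider is in case a). This proves Proposition 1.

For Theorem 2, we follow the argument of [1]. Let $G_s(b)$ be the estimated profit of $i$ at step $s$ from bidding $b$, with everything else fixed as in Proposition 1. In case a), $G_s$ is constant and nonnegative. In case b),
$$G_s(b)\in\{0,\ \min\{P,1\}-\hat c_{i,s}\},\qquad G_s(\hat c_{i,s})=(\min\{P,1\}-\hat c_{i,s})^+ .$$
In both cases $G_s(\hat c_{i,s})\ge\max\{0,G_s(b)\}$, which gives i).

It follows that the estimated utility of $\sigma_i^*$ is nondecreasing in $T$. Its infimum is therefore $\mathbb E[G_t(\hat c_{i,t})\mid H_t]$, which does not depend on $\boldsymbol\theta_{-i}$. For a strategy that bids $b$ at step $t$, taking $T=t$ bounds the infimum by $\mathbb E[G_t(b)\mid H_t]$. This gives ii).

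For iii), if $\hat c_{i,t}<P<b$, then $G_t(\hat c_{i,t})>0=G_t(b)$. If $b<P<\hat c_{i,t}$, then $G_t(b)<0=G_t(\hat c_{i,t})$. ∎

### A.2 Proof of Theorem 3

Initialization misroutes $N-1$ queries. By Lemma 11, unqualified providers serve at most $M_{\mathrm u}$ further queries.

Let $i\in\mathcal Q\setminus\{i^*\}$ serve at step $t\in(N,T]$, and apply Lemmas 12 b) and 10 c). If $i$ wins an auction, then $m_{i,t}\le M(\Delta_i)$. If $i$ is on trial, then $m_{i,t}=m_{i,t-1}\le\min\{g(T),M(\Gamma_i)\}$.

The $n$-th selection of $i$ after initialization has $m_{i,t}=n$. Summing the resulting bounds over $i$ proves the claim. ∎

### A.3 Proof of Theorem 4

Group each auction $t\in(T_0,T]$ with the trial it calls, if any. At most $T_0+1$ steps belong to no group, and each has error at most $1$.

Call a group *bad* if $I_t$ or $J_t$ is unqualified. An unqualified challenger has $m_{J_t,t}\le\bar M<g(t)$, so it is tried. Hence every bad group contains a query served by an unqualified provider. There are thus at most $M_{\mathrm u}$ bad groups, with total error at most $2M_{\mathrm u}$.

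Lemma 12 c) applies to all other groups.

- If the group contains a trial, then $I_{t+1}=J_t$ and $\pi_{t+1}=b_{J_t,t}$. Its two steps have total error at most $4(\beta_{I_t,t}+\beta_{I_{t+1},t+1})$.
- If it does not, then $m_{J_t,t}\ge g(t)>1$. Its error is at most $2\beta_{I_t,t}+2\beta(g(t))$.

The groups are disjoint, so Lemma 11 c) bounds these errors by $4S_T+2\sum_{t=T_0+1}^T\beta(g(t))$. This proves $T\cdot\mathrm{Err}_T\le R_T$.

For i), use $\beta(g(t))\le(T/t)^{\alpha/2}\beta(g(T))$ and $\sum_{t\le T}(T/t)^{\alpha/2}\le2T/(2-\alpha)$. For ii), use $\beta(g(t))\le\sqrt{N\Lambda_T\ln(e+T)/(2t)}$ and Theorem 3. ∎

### A.4 Proof of Proposition 5

Run the truthful and the deviating profiles on the same cost–score sequences. Let $V=\sum_{t\le T}(\pi_t-\bar c_i)\mathbb 1\{I_t=i\}$ and $\rho=\Delta\cdot\mathbb 1\{i=i^*\}$. Each term of $V$ lies in $[-\bar c_i,1-\bar c_i]$, so the complement of $\mathcal E$ contributes at most $\delta T$ to the gain. We now work on $\mathcal E$.

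*Deviating run.* If $i\notin\mathcal Q$, then $V\le1+M_{\mathrm u}\le R_T$.

Suppose $i\in\mathcal Q$, and let $c_{-i}=\min_{j\in\mathcal Q\setminus\{i\}}\bar c_j$, so that $c_{-i}-\bar c_i\le\rho$. The other providers never refuse a trial. Hence, after initialization, $i$ serves only in its own trials and in auctions. The first $T_0$ steps and its at most $g(T)$ accepted trials contribute at most $T_0+g(T)$.

In an auction $t>T_0$ won by $i$, Lemma 11 gives $\ell_{J_t,t}\le c_{-i}$. By Eq. (3),
$$\pi_t-\bar c_i\le\rho+\beta_{i,t}+\beta_{J_t,t}.$$
Either $J_t$ serves the next query or $\beta_{J_t,t}\le\beta(g(t))$. Lemma 11 c) therefore gives $V\le\rho T+g(T)+R_T$.

*Truthful run.* Every payment covers the bid of the provider who serves, so $V\ge-S_T\ge-R_T$. For $i=i^*$, Theorems 3 and 4 give $V\ge\Delta(T-B_T)-R_T$. In all cases, $V\ge\rho T-B_T-R_T$.

Subtracting the two bounds completes the proof. ∎

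### A.5 Proof of Theorem 6

*Claim i).* We work on $\mathcal E$. All $O(\cdot)$ and $o(\cdot)$ bounds are uniform over the outcomes in $\mathcal E$.

Call providers other than $i^*$ and $j^*$ *minor*. By Section A.2, there is a constant $K$ such that $m_{i,t}\le K$ for all minor $i$ and all $t$, and $j^*$ wins at most $K$ auctions. Once $g(t)>K$, every minor challenger is tried. Hence all but $O(1)$ auctions are *regular*, meaning that $(I_t,J_t)=(i^*,j^*)$.

We next show that
$$m_{j^*,t}=g(t)+O(1).\tag{2}$$
The upper bound follows from Section A.2. For the lower bound, let $D_t=g(t)-m_{j^*,t}$, and consider $t$ large enough that $g(t+2)-g(t)\le1$. From one auction to the next, $D_t$ grows by at most $1$. It does not grow if the auction is regular and $D_t>0$, because $j^*$ is then tried. Thus, along auctions, $\max\{D_t,1\}$ grows only after irregular ones, and then by at most $1$. This proves Eq. (2).

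Consequently, $\mathrm{Mis}_T=g(T)+O(1)$, and both $\beta_{i^*,t}$ and $\beta_{j^*,t}$ are $o(1)$.

Consider a regular auction at a large step $t$ such that no minor provider served at step $t-1$. This excludes only $O(1)$ auctions. Every eligible minor $i$ has $\ell_{i,t-1}=\ell_{i,t}\ge\ell_{j^*,t}$. Moreover,
$$\min\{\ell_{j^*,t-1},\ell_{j^*,t}\}\ge\bar c_{(2)}-o(1),\qquad b_{i^*,t-1}+\beta_{i^*,t-1}\le\bar c_{i^*}+o(1).$$
Hence Eq. (1) holds and $h_t=0$. Every eligible minor $i$ also has $b_{i,t}\ge\ell_{j^*,t}+\beta(K)>b_{j^*,t}$. The auction therefore pays $b_{j^*,t}$, as does any trial it calls. We conclude that $\pi_t=\hat c_{j^*,t}$ at all but $O(1)$ steps.

Let $X_n$ be the average of the first $n$ costs of $j^*$ minus $\bar c_{(2)}$, and let $n_t=\lceil g(t)\rceil$. Since $|X_m-X_n|\le|m-n|/\max\{m,n\}$, Eq. (2) gives
$$\mathrm{Err}_T=\frac1T\sum_{t=1}^T|X_{n_t}|+O(T^{-\alpha}).$$

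By Rényi's theorem [13], the central limit theorem for i.i.d. variables remains valid conditionally on any fixed event of positive probability. The bound $\mathbb E[nX_n^2\mid\mathcal E]\le\nu^2/\Pr(\mathcal E)$ gives uniform integrability. Hence $\mathbb E[\sqrt n\,|X_n|\mid\mathcal E]\to\nu\sqrt{2/\pi}$. The claim follows because $\frac1T\sum_{t\le T}\sqrt{g(T)/n_t}\to2/(2-\alpha)$, while each individual weight tends to zero.

*Claim ii).* Draw $c$ uniformly from $(0,1)$. Let $\mathcal F_n$ be generated by the first $n$ costs of $j^*$ and by all randomness other than $c$ and the costs of $j^*$. Let $\tilde c_n$ be the average of these $n$ costs.

Given $\mathcal F_n$, the variable $c$ has a Beta law. Let $d_n$ be the total variation distance between the conditional law of $\sqrt n(c-\tilde c_n)$ and $\mathcal N(0,\tilde c_n(1-\tilde c_n))$. The Bernstein–von Mises theorem [14, Theorem 10.1] gives $\mathbb E[d_n]\to0$.

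Fix $K>0$, and let $\phi_K(x)=\mathbb E\min\{K,\sqrt{x(1-x)}\,|Z|\}$ for a standard normal $Z$. Shifting a centered normal variable stochastically increases its absolute value. Therefore every $\mathcal F_n$-measurable $p$ satisfies
$$\mathbb E\big[\min\{K,\sqrt n\,|p-c|\}\mid\mathcal F_n\big]\ge\phi_K(\tilde c_n)-Kd_n .$$

Fix $\lambda>1$ and a Borel subset $C$ of the given interval. Let $F$ be the event that $c\in C$ and $F_c$ occurs, and now set $n_t=\lceil\lambda g(t)\rceil$. The variable $\pi_t\mathbb 1\{m_{j^*,t+1}\le n_t\}$ is $\mathcal F_{n_t}$-measurable, and on $F$ it equals $\pi_t$ for all large $t$.

Since $c=\lim\tilde c_n$ almost surely, martingale convergence gives $\Pr(F\mid\mathcal F_n)\to\mathbb 1_F$ in $L^1$. Apply the last display to the variable above, multiply by $\Pr(F\mid\mathcal F_{n_t})$ and take expectations. By bounded convergence,
$$\liminf_t\,\mathbb E\big[\mathbb 1_F\min\{K,\sqrt{n_t}\,|\pi_t-c|\}\big]\ge\int_C\Pr(F_c)\,\phi_K(c)\,dc .$$

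Write $\mathbb E_c$ for the expectation given $c$, and define
$$f_T(c)=\frac1T\sum_{t=1}^T\sqrt{\frac{g(T)}{n_t}}\;\mathbb E_c\big[\mathbb 1_{F_c}\min\{K,\sqrt{n_t}\,|\pi_t-c|\}\big].$$
Then $f_T\le2K$ and $f_T(c)\le\sqrt{g(T)}\,\mathbb E_c[\mathbb 1_{F_c}\mathrm{Err}_T]$. By the reverse Fatou lemma,
$$\int_C\limsup_Tf_T\ \ge\ \limsup_T\int_Cf_T\ \ge\ \frac2{(2-\alpha)\sqrt\lambda}\int_C\Pr(F_c)\,\phi_K(c)\,dc .$$
Since $C$ is arbitrary, the inequality between the outer integrands holds almost everywhere. Let $K\to\infty$ and $\lambda\to1$ along sequences, and divide by $\Pr(F_c)$. ∎

### A.6 Proof of Theorem 7

*Claim i).* Assume $\eta\le1/12$. Modify the platform so that, when it is about to misroute a $(B+1)$-th query, it aborts and sends all remaining queries to provider $1$.

Let $\mathbb P$ be the law of the modified run when providers $2,\dots,N$ all have mean cost $1/2$. Some $j\ge2$ serves at most $B/(N-1)$ queries in expectation under $\mathbb P$. Let $\mathbb P'$ be the law obtained by lowering its mean cost to $1/2-3\eta$.

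Let $F$ be the event that the platform does not abort and $|\bar\pi_T-1/2|\le\eta$. By hypothesis, $\mathbb P(F^c)\le\delta$ and $\mathbb P'(F)\le\delta$. Lemma 13 gives
$$2\delta\ge\tfrac12\exp\big(-24\eta^2B/(N-1)\big),$$
which rearranges to the claim.

*Claim ii).* Give providers $3,\dots,N$ cost $1$, and let $\mathbb P_c$ be the law of the run when provider $2$ has mean cost $c$. Let $n$ be the expected number of queries it serves under $\mathbb P_{1/2}$.

Let $F=\{\bar\pi_T>1/2-8\eta\}$. By Markov's inequality, $\mathbb P_{1/2}(F^c)\le1/8$ and $\mathbb P_{1/2-16\eta}(F)\le1/8$. Lemma 13 gives $\frac83(16\eta)^2n\ge\ln2$, so $n\ge1/(1000\eta^2)$.

Now let the true mean cost of provider $2$ be $1/4$, which is then the competitive price. Following $\sigma_2$ earns it at most $T\,\mathbb E_{1/4}[\mathrm{Err}_T]\le\eta T$.

Suppose instead that it feeds $\sigma_2$ with simulated Bernoulli$(1/2)$ costs. Selections and payments then have the law $\mathbb P_{1/2}$, so it earns
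$$\mathbb E_{1/2}\sum_{t\le T}\Big(\tfrac14+\pi_t-\tfrac12\Big)\mathbb 1\{I_t=2\}\ge\frac n4-\eta T .$$
By averaging, some fixed simulated sequence earns at least as much. The gain is therefore at least $n/4-2\eta T$. ∎

### A.7 Proof of Theorem 8

The recipient and the price of an offer do not depend on current bids. The recipient is therefore in case b) of Proposition 1. All other providers, and all providers during sweeps, are in case a). The proofs of Theorem 2 i) and ii) use nothing else.

*Concentration.* Give each provider two independent i.i.d. sequences, one for sweeps and one for offer steps. This does not change the law of any run. By Lemma 10, both families of sequences satisfy the inequalities defining $\mathcal E$ with probability at least $1-\delta$. Fix sequences for which they do.

The sets $\mathcal A_s$ and the timing of the sweeps do not depend on bids. Let $\xi_s=N/L_s+7\beta(s)$, which decreases to zero. Let $s_1$ be the least integer $s>\bar M$ with $\xi_s\le\Delta/3$. Then $s_1=O(\ln(e/\delta))$, and the number of steps before block $s_1$ is at most
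$$T_1:=\sum_{s=0}^{s_1-1}(N+L_s)=O(s_1^{1/\alpha}).$$

By induction, $\mathcal Q\subseteq\mathcal A_s$ for all $s$. For $s\ge1$, an unqualified $i\in\mathcal A_s$ has $\varepsilon_i\le2\beta(s)$, and hence $s\le\bar M$. Thus $\mathcal A_s=\mathcal Q$ for $s\ge s_1$. We consider only such blocks from now on.

A truthful provider $i\in\mathcal Q$ has $|a_i-\bar c_i|\le\beta(s)$. At an offer step, it has served $m=s+1+n$ queries, of which $n\ge0$ were offer steps. Since $x\beta(x)$ is increasing,
$$|\hat c_{i,t}-\bar c_i|\le\frac{(s+1)\beta(s+1)+n\beta(n)}m\le2\beta(m)\le2\beta(s),$$
where $n\beta(n)$ is read as $0$ if $n=0$. Its bid is thus at most $\min\{1,a_i+3\beta(s)\}$, and it accepts every offer.

*Truthful run.* Here $u=i^*$ and $|a_v-\bar c_{(2)}|\le\beta(s)$. Moreover,
$$p_s-a_u\ge\Delta-2\beta(s)-N/L_s\ge3\beta(s).$$
Hence the block is separated, and $i^*$ serves all its offer steps. By the definition of $p_s$, the differences $\pi_t-a_v$ sum to zero over the block, and their absolute values sum to at most $2N$.

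Step $T$ lies in a block $\bar s=O(T^\alpha)$, and
$$\sum_{s=1}^{\bar s}(N+L_s)\beta(s)=O\big(\bar s^{\,1/\alpha-1/2}\sqrt{\Lambda_T}\big)=O\big(T^{1-\alpha/2}\sqrt{\Lambda_T}\big).$$
This sum plus $T_1+2N$ bounds $T|\bar\pi_T-\bar c_{(2)}|$, since only the last block can be incomplete. The same sum plus $T_1+2N\bar s$ bounds $T\cdot\mathrm{Err}_T$. Finally, $\mathrm{Mis}_T\le T_1+N\bar s$.

*Deviations.* Let $i$ deviate, and measure its profit at each step by $(\pi_t-\bar c_i)\mathbb 1\{I_t=i\}$. Its profit from sweeps is unchanged. If it is unqualified, it serves nothing from block $s_1$ on.

Suppose $i\in\mathcal Q$, and let $c_{-i}=\min_{j\in\mathcal Q\setminus\{i\}}\bar c_j$ and $a_{-i}=\min_{j\in\mathcal Q\setminus\{i\}}a_j$. The value $a_{-i}$ is the same in both runs and lies within $\beta(s)$ of $c_{-i}$. Since the others never refuse, $i$ serves an offer step only as its recipient. There are two cases.

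- In a separated block, $i$ is the recipient only if $u=i$. The price is then $a_{-i}-|\mathcal Q|(1-a_{-i})/L_s$. This does not depend on the strategy of $i$ and lies within $\xi_s$ of $c_{-i}$.
- In any other block, $a_v<a_u+3\beta(s)+N/L_s$ and $a_u\le a_{-i}$. The price is therefore at most $c_{-i}+\xi_s$, and $i$ is the recipient with conditional probability at most $1/2$.

If $i\ne i^*$, then $c_{-i}+\xi_s<\bar c_i$, so offer steps bring it no profit.

If $i=i^*$, truthful bidding earns at least $\Delta-\xi_s\ge2\Delta/3$ per offer step. A deviation earns no more than truthful bidding in the first case. In the second case, it earns at most $(\Delta+\xi_s)/2\le2\Delta/3$ per step in conditional expectation.

Hence deviating brings no expected gain from block $s_1$ on. The earlier steps contribute at most $T_1$, and the failure event contributes at most $\delta T$. ∎

### A.8 Proof of Corollary 9

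For sufficiency, take $\alpha=2r$ and $\delta=1/T$. Then $T_0$, $T_1$, $M_{\mathrm u}$ and the $M(\Delta_i)$ are polylogarithmic in $T$.

- If $r\le1/3$, then $\alpha-1\le-r$. By Theorem 8, Algorithm 2 attains $(2r,r,0)$.
- If $1/3<r\le1/2$, then $1-\alpha/2<\alpha$. By Theorems 3 and 4 and Proposition 5, Algorithm 1 attains $(2r,r,2r)$.

For necessity, Theorem 7 i) gives $\mu\ge2r$, and in particular $r\le1/2$. With payments in $[0,1]$, as throughout the model, we then have $\mathbb E[\mathrm{Err}_T]=\tilde O(T^{-r})$ on $\mathcal H$. Theorem 7 ii) yields a gain of at least $\tilde\Omega(T^{2r})-\tilde O(T^{1-r})$. If $r>1/3$, the first term dominates, so $\gamma\ge2r$. ∎

## Appendix B. Auxiliary lemmas

**Lemma 10** (from [1]).

*a) $\Pr(\mathcal E)\ge1-\delta/2$.*

*b) On $[1,\infty)$, $\beta$ is decreasing, $\sqrt x\,\beta(x)$ is increasing, and $\beta(x)>x^{-1/2}$.*

*c) If $m\ge1$ and $0\le x\le2\beta(m)$, then $m\le M(x)$.*

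*Proof.* Since $N\ge2$, we have $\Lambda_x>2$ for $x\ge1$. Also, $\Lambda_x$ is increasing and $(\beta^2)'(x)=(2-\Lambda_x)/(2x^2)$. This gives b).

In particular, the inequalities defining $\mathcal E$ always hold for $m=1$. Hoeffding's inequality and a union bound then give $\Pr(\mathcal E^c)\le\frac{6\delta}{\pi^2}\sum_{m\ge2}m^{-2}<\delta/2$.

Claim c) is trivial for $x=0$. For $x>0$, it is the radius inversion lemma of [1, Appendix C.1]. ∎

**Lemma 11.** *For Algorithm 1, on $\mathcal E$, the following hold under any profile.*

*a) $\mathcal Q\subseteq\hat{\mathcal Q}_t$ for all $t>N$, so the default rule is never used. Every eligible $i\notin\mathcal Q$ has $m_{i,t}\le M(\varepsilon_i)$, so $i$ serves at most $M(\varepsilon_i)$ queries after initialization.*

*b) A truthful provider $i$ accepts all its trials and satisfies $\bar c_i-2\beta_{i,t}\le\ell_{i,t}\le\bar c_i$ for all $t>N$.*

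*c) $\sum_{t=N+1}^{T+1}\beta_{I_t,t}\le S_T$.*

*Proof.* On $\mathcal E$, we have $q_i\le\hat q_{i,t}+\beta_{i,t}\le q_i+2\beta_{i,t}$. Together with Lemma 10 c), this gives the claims about eligibility in a). A challenger's statistics do not change between an auction and its trial. Hence it is still eligible at the trial, which completes a).

For the same reason, a truthful challenger repeats its bid and accepts. The inequalities in b) follow from the definition of $\mathcal E$.

For c), let $n_i$ count the selections of $i$ in steps $N+1,\dots,T+1$, so that $\sum_in_i\le T$. By the Cauchy–Schwarz inequality, the sum is at most
$$\sum_i\sum_{m=1}^{n_i}\sqrt{\frac{\Lambda_T}{2m}}\le\sqrt{2\Lambda_T}\sum_i\sqrt{n_i}\le S_T .\qquad∎$$

**Lemma 12.** *Consider an auction at step $t$ with winner $I$ and challenger $J$, and let $w=\max\{\beta_{I,t},\beta_{J,t}\}$. Under any bids,*
$$P_{I,t},\ b_{J,t}\in[\ell_{J,t},\ \ell_{J,t}+w].\tag{3}$$
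*Moreover, under $\boldsymbol\sigma^*$ and on $\mathcal E$:*

*a) $\ell_{J,t}\le\bar c_{(2)}$;*

*b) if $I\in\mathcal Q\setminus\{i^*\}$, then $\Delta_I\le2\beta_{I,t}$, and if $J\in\mathcal Q\setminus\{i^*\}$, then $\Gamma_J\le2\beta_{J,t}$;*

*c) if $I,J\in\mathcal Q$, then both $\pi_t$ and $b_{J,t}$ lie within $2w$ of $\bar c_{(2)}$.*

*Proof.* We have $b_{J,t}=\ell_{J,t}+\beta_{J,t}$. If $h_t=1$, then $P_{I,t}=\ell_{J,t}+\beta_{I,t}$. If $h_t=0$, then $P_{I,t}$ is the lowest competing eligible bid, which lies in $[\ell_{J,t},b_{J,t}]$. This proves Eq. (3).

We next show that, if $h_t=0$ and $I\in\mathcal Q$, then $I=i^*$. Let $i$ be the provider in Eq. (1). Between steps $t-1$ and $t$, the truthful bid of any provider $j$ changes by at most $1/(m_{j,t-1}+1)\le\beta_{j,t-1}$. Hence $i$ still has the strictly lowest eligible bid, and $I=i$. For every other eligible $j$,
$$\bar c_i\le b_{i,t-1}+\beta_{i,t-1}<\ell_{j,t-1}\le\bar c_j .$$
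Since $i^*$ is eligible and $i$ is qualified, $i=i^*$.

For a), one of the two cheapest qualified providers differs from $I$. It is eligible, and its index is at most $\bar c_{(2)}$.

For b), if $I\in\mathcal Q\setminus\{i^*\}$, then $h_t=1$, so $\bar c_I-2\beta_{I,t}\le\ell_{I,t}\le\ell_{i^*,t}\le\bar c_{i^*}$. The claim about $J$ follows from $\bar c_J-2\beta_{J,t}\le\ell_{J,t}$ and a).

For c), if $J\ne i^*$, then $\ell_{J,t}\ge\bar c_{(2)}-2w$. If $J=i^*$, then $I\ne i^*$ and $h_t=1$, so $\ell_{J,t}\ge\ell_{I,t}\ge\bar c_{(2)}-2w$. By a) and Eq. (3), both $P_{I,t}$ and $b_{J,t}$ lie in $[\bar c_{(2)}-2w,\ \bar c_{(2)}+w]$. Capping the payment at $1$ cannot increase its distance from $\bar c_{(2)}$. ∎

**Lemma 13.** *Fix a platform and a profile. Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ steps on two instances in $\mathcal H$ that differ only in the mean cost of provider $j$. Suppose this mean is $1/2$ under $\mathbb P$ and $1/2-x$ under $\mathbb P'$, with $0<x\le1/4$. If $j$ serves $n$ queries in expectation under $\mathbb P$, then every event $F$ satisfies*
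$$\mathbb P(F^c)+\mathbb P'(F)\ge\tfrac12\exp\big(-\tfrac83x^2n\big).$$

*Proof.* Conditionally on the platform's random draws, the platform and the strategies together form a bandit policy that observes the realized costs. The divergence decomposition [15, Lemma 15.1] states that $\mathrm{KL}(\mathbb P,\mathbb P')$ equals $n$ times the divergence between the two cost laws of $j$. The latter divergence is $-\frac12\ln(1-4x^2)\le\frac83x^2$.

The claim follows from the Bretagnolle–Huber inequality $\mathbb P(F^c)+\mathbb P'(F)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ [15, Theorem 14.2]. ∎
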